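# Minimax Network Recovery under Arbitrary Imperfect Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartite network with nonnegative rank-$F$ intensity is observed through Poisson counts, thinned by unknown detection probabilities. Under linear detection, Zhang, Wei, Guerrero and Uribe bounded the number of misclassified cells by a quantity that decays as $\log E/E$ in the sampling effort $E$. We remove the detection model and, under full observation, determine the minimax number of misclassified cells up to universal constants, for all dimensions, efforts and ranks $F\ge2$. If every link has expected count at least $s$, the rate in a large square network with $n$ nodes changes from $Fn/s$ to $\binom{F}{\lfloor F/2\rfloor}ne^{-s}$ near $s=F\log 2$. One estimator, which needs only $F$, attains the rate throughout. It also improves the earlier misclassification bound for every pattern of missing entries. Under explicit multiplicity conditions, it recovers the cross-group graph and both within-group graphs at a sharp threshold, with an effort that can be smaller by a factor of order $n$ than previously required.

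## I. Introduction

Networks are often inferred from counts that record only part of what took place. In an ecological survey, a positive count proves that two entities interact. A zero may mean either that they do not interact or that every interaction was overlooked. Low-rank structure helps to separate these cases, and the question is how much effort the separation takes.

Zhang, Wei, Guerrero and Uribe [1] studied this question for a nonnegative intensity $\mathbf U\mathbf V^\top$ and detection probabilities that are linear in known features. Their targets are the edge sets of $\mathbf U\mathbf V^\top$, $\mathbf U\mathbf U^\top$ and $\mathbf V\mathbf V^\top$. Their Theorem 1 bounds the error of a penalized likelihood estimate of the mean and then thresholds the fit. The resulting misclassification bound decays as $\log E/E$ and has no accompanying lower bound. Their guarantee for the within-group graphs depends on two margins that are not explicit.

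We estimate the edge sets directly. The support of $\mathbf U\mathbf V^\top$ is a union of $F$ rectangles, whatever the detection probabilities are, so we take a smallest such union that contains all positive counts. Our contributions are the following.

- For every set of observed cells and arbitrary detection, we improve the misclassification bound of [1] and show that the error decays exponentially in the effort (Theorem 1).
- Under full observation, we prove upper and lower bounds that match up to universal constants for all parameter values (Theorem 2). This is the main result.
- We give an explicit condition for exact recovery of all three graphs and show that its leading constant is optimal (Theorem 3).

Section II discusses earlier work. Section III defines the model and the estimator, and Section IV states the results. Appendix A proves the upper bounds and Appendix B the lower bounds.

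## II. Related Work

*a) Under-Counted Data:* The factorized $N$-mixture model with linear detection is due to Fu et al. [2], and [3] extends it to neural detection. Poisson matrix estimation is analyzed in [4], [5]. The guarantees in [3]–[5] concern real-valued quantities such as the intensity. The closest result on edge sets is [1, Theorem 1], with which we compare in Section IV.

*b) Learning from Positive Data:* The rule of covering the known positives while labeling as few other points as possible goes back at least to Liu et al. [6]. Theorem 1(a) applies the classical counting argument of [7] to this rule. Coudray et al. [8] give risk bounds under instance-dependent labeling, and Hsieh et al. [9] treat matrices whose ones are revealed uniformly. Their bounds do not vanish as the probability of revealing a one tends to one. Most of our work concerns that regime.

*c) Boolean Rank:* The least number of rectangles whose union is a given pattern is its Boolean rank; see the survey [10]. De Caen, Gregory and Pullman [11] computed it for the complement of the identity using Sperner's theorem, and our lower bounds use their construction. Our upper bound uses Kleitman's theorem on union-free families [12]. Identifiability of Boolean factor models is studied in [13]. The condition in Theorem 3 generalizes two-sided separability [14]. Its proof passes from almost exact to exact recovery, as is usual for block models [15].

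## III. Model and Problem Statement

*a) Counts:* There are $I$ rows and $J\le I$ columns, called *nodes*, and $n=I+J$. Let $F\ge2$. For $(i,j)$ in a fixed set $\Omega\subseteq[I]\times[J]$ we observe independent counts

$$Y_{ij}\sim\mathrm{Poisson}(E\mu_{ij}),\qquad \mu_{ij}=P_{ij}\,\mathbf u_i^\top\mathbf v_j ,$$

where $\mathbf u_i,\mathbf v_j\in\mathbb R_+^F$ are the rows of $\mathbf U$ and $\mathbf V$. The detection probabilities $P_{ij}\in(0,1]$ are unknown and unrestricted.

*b) Labels and Graphs:* A *labeling* assigns a subset of $[F]$ to each node. The true labels are $S_i=\operatorname{supp}\mathbf u_i$ and $T_j=\operatorname{supp}\mathbf v_j$. In each of the three graphs, two nodes are adjacent exactly when their labels meet. The *links* are the cells of $\mathcal E_0=\{(i,j):S_i\cap T_j\ne\emptyset\}$. The error of an estimate $\widehat{\mathcal E}$ is

$$\mathrm{err}=|(\widehat{\mathcal E}\,\triangle\,\mathcal E_0)\cap\Omega| .$$

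*c) Parameter Classes:* For $s>0$, let $\mathcal C(F,s)$ consist of all parameters with $E\mu_{ij}\ge s$ on $\mathcal E_0\cap\Omega$. In [1, Theorem 1(a)], detection is at least $p_{\min}$ and link intensities are at least $\beta$. Every truth covered there therefore lies in $\mathcal C(F,s)$ with $s=Ep_{\min}\beta$.

For lower bounds we also use the subclass $\mathcal C_0(F,s)$. Here $P_{ij}\equiv p_{\min}$ is known, the factor entries lie in $\{0,\sqrt\beta\}$, and $Ep_{\min}\beta=s$. This subclass belongs to the model of [1] whenever that model has an intercept and allows factor entries $\sqrt\beta$.

*d) Estimator:* For a labeling $(\widehat S,\widehat T)$, let $\widehat{\mathcal E}=\{(i,j):\widehat S_i\cap\widehat T_j\neq\emptyset\}$. A *minimum cover* is a solution of

$$\min_{\widehat S,\widehat T}\ |\widehat{\mathcal E}\cap\Omega|\quad\text{subject to}\quad\{(i,j)\in\Omega:Y_{ij}>0\}\subseteq\widehat{\mathcal E}. \tag{1}$$

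Our upper bounds hold simultaneously for all solutions of (1). Our lower bounds hold for all estimators, including those that know $F$ and $s$. Logarithms are natural, and $c,C$ denote positive universal constants.

## IV. Recoverability of the Graphs

We begin with an arbitrary set of observed cells.

**Theorem 1.** *Let $\Omega$ be arbitrary and let the truth lie in $\mathcal C(F,s)$.*

*(a) For $t>0$, with probability at least $1-e^{-t}$, a minimum cover satisfies*
$$\mathrm{err}\le 2(Fn\log2+t)/s .$$

*(b) If $s\ge1$, it satisfies*
$$\mathbb E\,\mathrm{err}\le\min\{2|\Omega|e^{-s},\ 2^{F+2}ne^{-s/2}\}.$$
*Conversely, for $I=J$ and $s\ge1$ there is an $\Omega$ on which every estimator has $\mathbb E\,\mathrm{err}\ge\frac18\min\{I^2e^{-s},Ie^{-s/2}\}$ for some truth in $\mathcal C_0(F,s)$.*

*(c) It satisfies $\mathbb P(\mathrm{err}>0)\le|\Omega|e^{-s}$. Conversely, for every $\Omega$, every estimator has $\mathbb P(\mathrm{err}>0)\ge|\Omega|e^{-s}/(1+|\Omega|e^{-s})$ for some truth in $\mathcal C_0(F,s)$.*

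For comparison, the bound of [1, Theorem 1(a)] is

$$\mathrm{err}\le\frac{8d\,\ell_E+8t+4\mathcal R_0+7}{(1-1/\sqrt2)^2\,s},\qquad d=Fn+R. \tag{2}$$

Here $R$ is the number of features, $\mathcal R_0$ is the penalty at the truth, and $\ell_E$ grows as $\log(E|\Omega|)$. Part (a) removes $\ell_E$, $R$, $\mathcal R_0$ and the linearity assumption. Part (b) gives exponential decay in $E$. Exact recovery follows from (2) only when $s\gtrsim Fn\,\ell_E$, whereas part (c) places the worst-case threshold at $\log|\Omega|$. The raw set of positive counts also attains this last threshold, but below it that set can make far more errors than a minimum cover.

To state the exact rate, put $W=\binom F{\lfloor F/2\rfloor}$. For $w\ge1$ define

$$\ell_w=\log\Big(e+\frac Jw\Big),\qquad \gamma_w=\frac{\ell_w}{\log(e+\ell_we^s/I)},\qquad \Gamma(w)=w\Big(\frac I{e^s-1}+1+\gamma_w\Big).$$

**Theorem 2.** *Let $\Omega=[I]\times[J]$, $F\ge2$, $s>0$, and*

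$$\Psi=\min\Big\{IJe^{-s},\ \frac{FI}{s},\ \Gamma(W)\Big\}.$$

*(a) For every truth in $\mathcal C(F,s)$, a minimum cover has $\mathbb E\,\mathrm{err}\le C\Psi$. For $t>0$, it has $\mathrm{err}\le C(\Psi+t/\min\{s,1\})$ with probability at least $1-e^{-t}$.*

*(b) Every estimator has $\mathbb E\,\mathrm{err}\ge c\Psi$ for some truth in $\mathcal C(F,s)$.*

*(c) Every estimator has $\mathbb E\,\mathrm{err}\ge c\min\{IJe^{-s},\Gamma(F-1)\}$ for some truth in $\mathcal C_0(F,s)$.*

Thus $\Psi$ is the minimax rate. For $I=J$ and $W\le\sqrt n$, it passes through five regimes.

| Range of $s$ | Order of the minimax error |
|---|---|
| $s\le F/n$ | $n^2$ |
| $F/n\le s\le\log W$ | $Fn/s$ |
| $\log W\le s\le\log(n/\log n)$ | $Wne^{-s}$ |
| $\log(n/\log n)\le s\le\log(n^2/W)$ | $W\log n\,/\log(e+e^s(\log n)/n)$ |
| $s\ge\log(n^2/W)$ | $n^2e^{-s}$ |

The ratio $\Gamma(w)/w$ is nonincreasing, and $\Gamma(F-1)\ge e^{-s}FI/(2s)$. Hence parts (a) and (c) differ by a factor of at most $C\min\{W/F,e^s\}$. When $F$ or $s$ is bounded, $\Psi$ is therefore also the minimax rate in the linear model of [1], even with known constant detection.

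We turn to the within-group graphs under full observation. Suppose that all labelings that induce $\mathcal E_0$ induce the same within-group graphs. Then Theorem 1(c) recovers all three graphs without any margin. Much less effort suffices when the labels that determine the factorization occur repeatedly.

**Definition 1.** Families $\mathcal S,\mathcal T$ of subsets of $[F]$ form a *core of multiplicity $a$* if each member of $\mathcal S$ labels at least $a$ rows, each member of $\mathcal T$ labels at least $a$ columns, and the following hold.

1. If the members of $\mathcal S$ and $\mathcal T$ are replaced by subsets of $[F]$ without changing which pairs in $\mathcal S\times\mathcal T$ meet, then the replacement is induced by one permutation of $[F]$.
2. For each row $i$, no subset of $[F]$ other than $S_i$ meets exactly the same members of $\mathcal T$ as $S_i$. The same holds for each $T_j$ with respect to $\mathcal S$.

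For example, the singletons form a core if each $\{f\}$ labels at least $a$ rows and $a$ columns, whatever the other labels are. Also, if $\mathcal E_0$ determines its labeling up to permutation, then the labels that occur form a core, with $a$ their smallest multiplicity (Appendix A-F).

**Theorem 3.** *Let $\Omega=[I]\times[J]$ and $\eta\in(0,1)$.*

*(a) Suppose that the truth lies in $\mathcal C(F,s)$ and has a core of multiplicity $a$, and that*
$$sa\ge(1+\eta)\log n,\qquad sa^2\ge200Fn/\eta . \tag{3}$$
*With probability at least $1-C_\eta n^{-\eta/2}$, where $C_\eta$ depends only on $\eta$, a minimum cover equals the true labeling up to a permutation of $[F]$. It then recovers all three edge sets.*

*(b) Suppose that $Fa\le\min\{I/2,J\}$ and $sa\le(1-\eta)\log n$. For every estimator of the edge set of $\mathbf U\mathbf V^\top$, or of $\mathbf U\mathbf U^\top$, there is a truth in $\mathcal C_0(F,s)$ with a core of multiplicity $a$ on which it is correct with probability at most $\exp(-n^\eta/4)$.*

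If $Fn=o(a\log n)$, the first condition in (3) eventually implies the second, so the threshold is $sa=\log n$.

In contrast, [1, Theorem 1(b)] requires $E\sum_j\mu_{ij}>24d\,\ell_E$ for every row with $\mathbf u_i\ne0$. Indeed, setting $\mathbf u_i=0$ shows that the margin $\kappa$ of [1] is at most $\sum_j\mu_{ij}/|\Omega|$. For fixed $F$, link means of constant order and $a\asymp n$, that theorem needs $E\gtrsim\log n$. Theorem 3 needs only $E\asymp(\log n)/n$.

**Remark 1.** The upper bounds use only that links are recorded independently, each with probability at least $1-e^{-s}$, and that non-links are never recorded. Suppose that cells are surveyed independently with unknown probabilities at least $\pi$, and enter unsurveyed cells as zeros. Theorems 2(a) and 3(a) then hold for the whole matrix with $s$ replaced by $-\log(1-\pi(1-e^{-s}))$.

Sparsity also helps. If the factors have at most $K$ nonzero entries, $1\le K\le Fn$, and (1) is restricted accordingly, then the same counting proof replaces $Fn\log2$ in Theorem 1(a) by $K\log(eFn/K)$.

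**Remark 2.** Like the estimator analyzed in [1, Theorem 1], ours is a global minimizer, and we give no efficient algorithm for it. It estimates edge sets and not intensities. A core implies identification in the sense of [1], but Theorem 3 does not cover instances that are identified only through the linear detection model. We do not claim that the second condition in (3) is necessary.

## V. Conclusion

The cross-group graph can be recovered at the minimax rate without modeling detection. At low effort the rate is governed by the number of parameters, and at high effort by the size of the largest antichain of labels. Repeated labels allow exact recovery of all three graphs at a sharp logarithmic threshold. Efficient computation remains open, as does the exact rate under known detection when both $F$ and $s$ grow.

## Appendix A: Proofs of the Upper Bounds

*Overview.* Lemma 1 bounds the number of missed links inside any set of nodes and yields Theorem 1. Lemma 3 shows that half of the missed links lie inside a small set of nodes. Together they give Theorem 2(a). Theorem 3(a) follows from Theorem 1(a) by a local argument.

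Put $\epsilon=e^{-s}$. Among the cells of $\Omega$, we use three terms:

- a *hole* is a link with zero count;
- a *miss* is a link outside $\widehat{\mathcal E}$;
- a *false link* is a non-link in $\widehat{\mathcal E}$.

Call these sets $\mathcal H$, $\mathcal D$ and $\mathcal D'$. Links are holes independently, each with probability at most $\epsilon$. The truth is feasible in (1), so

$$\mathcal D\subseteq\mathcal H,\qquad|\mathcal D'|\le|\mathcal D|,\qquad\mathrm{err}\le2|\mathcal D| . \tag{4}$$

Write $Z\preceq m$ if $\log\mathbb E e^Z\le m$. If $Z$ depends on the choice of minimum cover, we take its largest value. The relation implies $\mathbb EZ\le m$ and $\mathbb P(Z>m+t)\le e^{-t}$.

### A. Counting Bounds and Proof of Theorem 1

For a set $X$ of nodes, let $\mathcal D[X]$ be the misses with both endpoints in $X$.

**Lemma 1.** *We have $s|\mathcal D|\preceq Fn\log2$. Moreover, for each $\rho\ge0$ there is a random variable $\xi\ge0$ with $\xi\preceq2^Fne^{-\rho}$ such that*
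$$s|\mathcal D[X]|\le\rho|X|+\xi\qquad\text{for all }X.$$

*Proof.* For a labeling $L$ of the nodes in $X$, let $D(X,L)$ be the observed links inside $X$ whose endpoints receive disjoint labels. This set is deterministic. Hence
$$Z_{X,L}=e^{s|D(X,L)|}\,\mathbf 1\{D(X,L)\subseteq\mathcal H\}$$
has mean at most one. If $L$ is the restriction of a minimum cover, then $Z_{X,L}=e^{s|\mathcal D[X]|}$.

Summing over the $2^{Fn}$ labelings of all nodes proves the first claim. For the second, set $e^\xi=\sum_{X,L}e^{-\rho|X|}Z_{X,L}$. The empty set contributes one, and $\mathbb Ee^\xi\le(1+2^Fe^{-\rho})^n$. ∎

Theorem 1(a) follows from the first claim and (4). Since $\mathbb E|\mathcal H|\le|\Omega|\epsilon$, (4) also gives the first upper bound in (b) and the upper bound in (c).

For the remaining upper bound, let $X$ be the set of endpoints of misses and take $\rho=(s-1)/2$. Since $|X|\le2|\mathcal D|$, Lemma 1 gives $|\mathcal D|\le\xi$. Thus $\mathbb E\,\mathrm{err}\le2\sqrt e\,2^Fne^{-s/2}$. ∎

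### B. Families of Labels

Let $W_m=\binom m{\lfloor m/2\rfloor}$. The subsets of $[m]$ can be partitioned into $W_m$ chains [16]. In particular, an antichain has at most $W_m$ members. We use the standard estimates

$$\frac{2^m}{\sqrt{2(m+1)}}\le W_m\le\frac{2^m}{\sqrt{m+1}},\qquad W_m\ge2^{\lfloor m/2\rfloor}.$$

The next lemma is Kleitman's theorem [12] with a convenient constant.

**Lemma 2.** *If no member of a family of subsets of $[F]$ is the union of two other members, then the family has at most $4W$ members.*

*Proof.* Split $[F]$ into parts of sizes $F_1=\lfloor F/2\rfloor$ and $F_2=F-F_1$, and write each member as $(A_1,A_2)$. A member cannot have both a member $(B_1,A_2)$ with $B_1\subsetneq A_1$ and a member $(A_1,B_2)$ with $B_2\subsetneq A_2$, since it would be their union.

For fixed $A_2$, the members that have none of the first kind form an antichain. The symmetric statement holds for fixed $A_1$. The size of the family is therefore at most
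$$W_{F_1}2^{F_2}+2^{F_1}W_{F_2}\le\frac{2\sqrt2\,2^F}{\sqrt{F+1}}\le4W.\qquad∎$$

### C. Locating the Misses

For the rest of Appendix A, let $\Omega=[I]\times[J]$. Define the *depth* of a link $(i,j)$ in its row by

$$\sigma_{ij}=|\{j':(i,j')\in\mathcal E_0,\ T_{j'}\subseteq T_j\}| .$$

Depth depends only on the truth. For every row $i$ and integer $k\ge1$,

$$|\{j:(i,j)\in\mathcal E_0,\ \sigma_{ij}\le k\}|\le kW . \tag{5}$$

To see this, consider the columns in (5) whose labels lie in one of the $W$ chains. The depth of one with a largest label counts all of them, so there are at most $k$.

Let $h_i(k)$ be the number of holes of depth at most $17k$ in row $i$. Put

$$\xi_i=\max_{k\ge1}\big(h_i(k)-k/24\big)_+,\qquad\Sigma_{\rm row}=\sum_i\xi_i .$$

Let $\tau_{\rm row}$ be the largest total number of holes in a set of at most $W$ rows. Define $\Sigma_{\rm col}$ and $\tau_{\rm col}$ by exchanging rows and columns.

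**Lemma 3.** *For every minimum cover there is a set $X$ of nodes with $|\mathcal D[X]|\ge|\mathcal D|/2$ and*
$$|X|\le|\mathcal D|/12+16(\tau_{\rm row}+\tau_{\rm col})+\Sigma_{\rm row}+\Sigma_{\rm col}.$$

*Proof.* Let $d_v$ and $f_v$ be the numbers of misses and false links at node $v$. Call $v$ *balanced* if $d_v\ge1$ and $f_v\le4d_v$.

*Step 1: the set $X$.* By (4), the unbalanced rows contain at most $|\mathcal D'|/4\le|\mathcal D|/4$ misses, and so do the unbalanced columns. Let $X_{\rm col}$ be the columns that have a miss in a balanced row. Define $X_{\rm row}$ symmetrically, and let $X=X_{\rm row}\cup X_{\rm col}$.

Every miss with two balanced endpoints lies in $\mathcal D[X]$. Hence $|\mathcal D[X]|\ge|\mathcal D|/2$. By symmetry it remains to show that

$$|X_{\rm col}|\le16\tau_{\rm row}+|\mathcal D|/24+\Sigma_{\rm row}. \tag{6}$$

*Step 2: irreducible rows.* Give each balanced row the *level* $\lfloor\log_2d_i\rfloor$. Order the balanced rows by increasing $|\widehat S_i|$, breaking ties by index. Call a balanced row $i$ *reducible* if
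$$\widehat S_i=\widehat S_{i'}\cup\widehat S_{i''}$$
for earlier balanced rows $i',i''$, possibly equal, that have the same level as $i$. Call the other balanced rows *irreducible*.

The irreducible rows of one level have distinct estimated labels, none of which is the union of two others. By Lemma 2 there are at most $4W$ of them.

List the miss counts of all irreducible rows as $d_{(1)}\ge d_{(2)}\ge\cdots$. Any $8W+1$ consecutive terms occupy at least three levels, so $d_{(r+8W)}\le d_{(r)}/2$. Since misses are holes,

$$\sum_{i\text{ irreducible}}d_i\le2\sum_{r\le8W}d_{(r)}\le16\tau_{\rm row}. \tag{7}$$

*Step 3: the first miss in a column.* Let $j\in X_{\rm col}$, and let $i$ be the earliest balanced row with $(i,j)\in\mathcal D$. We claim that if $i$ is reducible, then $\sigma_{ij}\le17d_i$.

Take $i',i''$ as in Step 2. Their estimated labels are contained in $\widehat S_i$, so neither $(i',j)$ nor $(i'',j)$ is in $\widehat{\mathcal E}$. By the choice of $i$, neither cell is a miss. Both are therefore non-links, which means that $T_j$ is disjoint from $S_{i'}$ and $S_{i''}$.

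Let $j'$ be a column counted by $\sigma_{ij}$. Since $T_{j'}\subseteq T_j$, both $(i',j')$ and $(i'',j')$ are non-links. Either $(i,j')$ is a miss, or $\widehat T_{j'}$ meets $\widehat S_{i'}\cup\widehat S_{i''}$. In the second case one of $(i',j')$ and $(i'',j')$ is a false link. The rows $i',i''$ are balanced and have the same level as $i$, so

$$\sigma_{ij}\le d_i+f_{i'}+f_{i''}\le d_i+8d_i+8d_i .$$

This proves the claim.

*Step 4: counting.* By Step 3, each column of $X_{\rm col}$ contains a miss of an irreducible row, or a hole counted by $h_i(d_i)$ for some balanced row $i$. Since $h_i(d_i)\le d_i/24+\xi_i$, (7) gives (6). ∎

### D. Proof of Theorem 2(a)

We have $|\mathcal D|\le|\mathcal H|\preceq2IJ\epsilon$, and Lemma 1 gives $s|\mathcal D|\preceq2FI$. These account for the first two terms of $\Psi$.

Suppose first that $W\epsilon>1/2400$. Then $s<s_1:=\log(2400W)$, and $s_1\ge F/3$. Since $(e^s-1)/s$ is increasing, it is at most $e^{s_1}/s_1\le7200W/F$. Hence $FI/s\le7200\,\Gamma(W)$, and the first two bounds suffice.

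Now assume $W\epsilon\le1/2400$. It is enough to prove that $|\mathcal D|/960\preceq C\Gamma(W)$.

*Step 1: combining the lemmas.* Here $s\ge1$ and $2^F\le(2W)^2\le e^{2s}$. Lemma 1 with $\rho=3s$ gives $|\mathcal D[X]|\le3|X|+\xi$ for all $X$, where $\xi\preceq n\epsilon$. Insert the set of Lemma 3 and move $|\mathcal D|/4$ to the left. This yields

$$|\mathcal D|\le192\,(\tau_{\rm row}+\tau_{\rm col}+\Sigma_{\rm row}+\Sigma_{\rm col}+\xi). \tag{8}$$

If $x$ counts the holes among at most $N$ fixed cells and $\theta\ge1$, independence gives

$$\mathbb E[x\theta^x]\le N\epsilon\theta\,e^{N\epsilon\theta}. \tag{9}$$

*Step 2: holes of small depth.* We have $e^{\xi_i}\le1+\sum_{k\ge1}h_i(k)e^{h_i(k)-k/24}$. Apply (5) and (9) with $\theta=e$. Since $17e<47$ and $47W\epsilon<1/48$,

$$\mathbb Ee^{\xi_i}\le1+47W\epsilon\sum_{k\ge1}ke^{-k/48}\le1+CW\epsilon .$$

The $\xi_i$ are independent, so $\Sigma_{\rm row}\preceq CWI\epsilon$. Likewise $\Sigma_{\rm col}\preceq CWJ\epsilon$.

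*Step 3: nodes with many holes.* Put

$$\theta=e+\frac{\ell_W}{I\epsilon},\qquad y=I\epsilon\theta,\qquad m=\frac{\ell_W+2y}{\log\theta}\le3\gamma_W+2eI\epsilon .$$

Let $v$ range over the rows, or over the columns. Let $x_v$ count the holes at $v$, and let $\tau$ be the corresponding one of $\tau_{\rm row},\tau_{\rm col}$. Then
$$\tau\le Wm+\sum_v(x_v-m)_+,\qquad e^{(x_v-m)_+}\le1+x_v\theta^{x_v-m}.$$
In both cases, (9) and $J\le I$ give

$$\sum_v\mathbb E[x_v\theta^{x_v-m}]\le Jye^y\theta^{-m}\le We^{\ell_W+2y}\theta^{-m}=W .$$

The $x_v$ are independent, so $\tau\preceq W(m+1)\le6\Gamma(W)$.

Each of the five terms in (8) is thus $\preceq C\Gamma(W)$. By convexity of the exponential, so is their average, which is at least $|\mathcal D|/960$. ∎

### E. Proof of Theorem 3(a)

Let $\delta=\eta/12$. For each member of $\mathcal S$, fix exactly $a$ rows with that label. For each member of $\mathcal T$, fix exactly $a$ such columns. Call these sets *classes*.

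*Step 1: few labels are wrong.* Apply Theorem 1(a) with $t=Fn$. By (3), outside an event of probability at most $e^{-Fn}$,
$$\mathrm{err}\le4Fn/s\le\delta a^2/4.$$

Fix a minimum cover with this property, and choose one representative from each class, independently and uniformly. Let $N_1$ count the misclassified cells with both endpoints representatives, and $N_2$ those with at least one. Then
$$\mathbb E\Big[N_1+\frac{N_2}{\delta a}\Big]\le\frac{\mathrm{err}}{a^2}+\frac{2\,\mathrm{err}}{\delta a^2}<1.$$
Some choice therefore has $N_1=0$ and $N_2<\delta a$.

By condition 1 of Definition 1, after a permutation of $[F]$ every representative has its true label. By condition 2, each node with a wrong label forms a misclassified cell with some representative. The number $u$ of wrong nodes is therefore less than $\delta a$.

Suppose $u\ge1$. For each wrong node, choose a class on the opposite side whose label meets exactly one of the node's true and estimated labels. Such a class exists by condition 2. Call the node *losing* if the class meets its true label, and *gaining* otherwise. Its *fan* consists of the $a$ cells joining it to that class. Let $r$ be the number of losing nodes.

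*Step 2: the case $r\le\delta u$.* Each gaining node has at least $(1-\delta)a$ fan cells whose other endpoint is correctly labeled. These cells are false links, and they are distinct for distinct gaining nodes. By (4),
$$|\mathcal D|\ge(1-\delta)^2ua\ge(1-2\delta)ua.$$
At most $(2^Fn)^u$ labelings have $u$ wrong nodes, and all misses must be holes. This case has probability at most
$$\sum_{u\ge1}\big(2^Fn\,e^{-(1-2\delta)sa}\big)^u.$$

*Step 3: the case $r>\delta u$.* Thin the set of cells with positive counts to a set $\mathcal O$ that contains each link independently with probability exactly $1-e^{-s}$.

Fix a set $Q$ of $r$ nodes and, for each, a class on the opposite side that meets its true label. There are at most $(2^Fn)^r$ choices. Consider the resulting fan cells whose class endpoint lies outside $Q$. They are distinct links. Let $k_v$ of them have class endpoint $v$, so that $\sum_vk_v\le ra$. Let $A$ be the random set of those $v$ for which at least one of these $k_v$ cells lies in $\mathcal O$.

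Suppose that $Q$ is the set of losing nodes, with these classes. Then every $v\in A$ is wrongly labeled, since otherwise a positive count would be uncovered. Hence $|A|+r\le u\le\min\{\delta a,r/\delta\}$.

For a fixed set $A_0$ with $|A_0|+r\le\min\{\delta a,r/\delta\}$, at least $(1-\delta)ra$ fan cells have their class endpoint outside $A_0\cup Q$. Therefore
$$\mathbb P(A=A_0)\le e^{-(1-\delta)sra}\prod_{v\in A_0}sk_v .$$
Moreover,
$$\sum_{|A_0|\le r/\delta}\ \prod_{v\in A_0}sk_v\le\delta^{-r/\delta}\prod_v(1+\delta sk_v)\le\delta^{-r/\delta}e^{\delta sra}.$$
This case thus has probability at most $\sum_{r\ge1}q^r$, where $q=\delta^{-1/\delta}2^Fn\,e^{-(1-2\delta)sa}$.

*Step 4: summing.* Since $a\le n$, the second condition in (3) gives $2^F\le e^{\delta sa}$. Also $(1-3\delta)(1+\eta)\ge1+\eta/2$. The first condition then gives $q\le\delta^{-1/\delta}n^{-\eta/2}$. If $q\le1/2$, the total failure probability is at most $e^{-Fn}+4q$. If $q>1/2$, this bound is trivial. ∎

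### F. The Two Examples of Cores

For the singletons, condition 2 is immediate. For condition 1, suppose that $S'_f$ meets $T'_g$ exactly when $f=g$, and choose $\pi(f)\in S'_f\cap T'_f$. For $g\ne f$, the element $\pi(g)$ lies in neither $S'_f$ nor $T'_f$. So $\pi$ is a permutation and $S'_f=T'_f=\{\pi(f)\}$.

Next suppose that $\mathcal E_0$ determines its labeling up to permutation. Condition 1 is then immediate for the labels that occur. If some $S'\neq S_i$ meets the same column labels as $S_i$, then so does $S'\cup S_i$. One of these two sets differs from $S_i$ in size. Giving it to row $i$ contradicts uniqueness. Columns are treated in the same way.

## Appendix B: Proofs of the Lower Bounds

*Overview.* We bound the Bayes risk under several priors, which bounds the worst-case risk from below.

In every construction, each link has expected count exactly $s$. Any labeling can be realized in this way in $\mathcal C(F,s)$, by taking
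$$\mathbf u_i=\sqrt{s/E}\,\mathbf 1_{S_i},\qquad \mathbf v_j=\sqrt{s/E}\,\mathbf 1_{T_j},\qquad P_{ij}=1/\max\{1,|S_i\cap T_j|\}.$$
If every column label has at most one element, it can also be realized in $\mathcal C_0(F,s)$.

In particular, $\mathcal C_0(F,s)$ realizes every pattern whose non-links form one rectangle $X\times X'$. Give the columns in $X'$ the label $\{1\}$ and the other columns $\{2\}$. Give the rows in $X$ the label $\{2\}$ and the other rows $\{1,2\}$.

### A. Isolated Non-Links and the Converses in Theorem 1

**Lemma 4.** *Let $\Omega$ contain $m$ disjoint groups of $w$ cells. Suppose that a parameter class realizes every pattern with at most one non-link per group, with the rest of $\Omega$ held fixed. Then the minimax expected error over that class is at least $mw\epsilon/(1+w\epsilon)$.*

*Proof.* Use independent priors on the groups. Give weight $\pi_0=1/(1+w\epsilon)$ to having no non-link, and weight $\epsilon\pi_0$ to each single non-link $z$.

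Let $Q_0$ and $Q_z$ be the corresponding laws of the data, averaged over the other groups. Then $Q_0\ge\epsilon Q_z$ as measures. The probability of misclassifying $z$ is therefore at least
$$\pi_0Q_0(z\notin\widehat{\mathcal E})+\epsilon\pi_0Q_z(z\in\widehat{\mathcal E})\ge\epsilon\pi_0 .$$
Summing over $z$ proves the lemma. ∎

For Theorem 1(c), use this prior with the single group $\Omega$. Since $\epsilon\pi_0Q_z\le\pi_0Q_0$ for every $z$, the Bayes probability of exact recovery is at most $\pi_0=1/(1+|\Omega|\epsilon)$.

For Theorem 1(b), let $b=\min\{I,\lfloor e^{s/2}\rfloor\}$. Let $\Omega$ consist of $\lfloor I/b\rfloor$ diagonal blocks of size $b\times b$. Any choice of at most one cell per block is the intersection of $\Omega$ with a rectangle. Since $b^2\epsilon\le1$, Lemma 4 gives risk at least
$$\tfrac12\lfloor I/b\rfloor b^2\epsilon\ge\tfrac14Ib\epsilon\ge\tfrac18\min\{I^2\epsilon,I\sqrt\epsilon\}.\qquad∎$$

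### B. Proof of Theorem 2(b) and (c)

*Step 1: blocks.* Take $g\le F$ disjoint groups of $b$ columns. Label the $f$-th group $\{f\}$ and all other columns $\emptyset$. Give the rows independent uniform subsets of $[g]$. These truths lie in $\mathcal C_0(F,s)$.

A row that is linked to a group has only zero counts there with probability $e^{-sb}$. Each cell in these groups is therefore misclassified with probability at least $e^{-sb}/2$, and the risk is at least $Igb\,e^{-sb}/2$.

For $s\le1$, take $b=\min\{J,\lceil1/s\rceil\}$ and $g=\min\{F,\lfloor J/b\rfloor\}$. Then $sb\le2$ and $gb\ge\frac12\min\{J,F/s\}$, so the risk is at least $c\min\{IJ,FI/s\}$. In this range $\Gamma(F-1)\le4FI/s$, so both parts are proved.

Assume from now on that $s\ge1$. Then

$$\Gamma(w)\le2wI\epsilon+w(1+\gamma_w). \tag{10}$$

Taking $b=1$ and $g=\min\{F,J\}$ gives, on $\mathcal C_0(F,s)$,

$$\text{risk}\ge\tfrac12\min\{IJ\epsilon,\ FI\epsilon\}. \tag{11}$$

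*Step 2: antichains.* Let $w=\min\{J,\lfloor e^s\rfloor,W\}$, and let $F'$ be the least positive integer with $W_{F'}\ge w$. Then $F'\le F$ and $F'\le2\lceil s/\log2\rceil\le5s$. Put $g=\min\{\lfloor F/F'\rfloor,\lfloor J/w\rfloor\}\ge1$.

Take $g$ disjoint groups of $w$ columns, and reserve a separate set of $F'$ factors for each. Label the columns of a group by distinct $\lceil F'/2\rceil$-subsets of its factors. Label all other columns $\emptyset$.

A row that carries all factors of a group is linked to every column in it. A row that carries all of them except those in $T_j$ is linked to every column in it except $j$. Lemma 4 thus applies with $m=Ig$. Since $w\epsilon\le1$, the risk is at least $Igw\epsilon/2$.

If $w\in\{J,W\}$, then $gw\ge\min\{J,W\}$. Otherwise $w\ge e^s/2$, and $gw\ge\min\{Fe^s/(20s),J/2\}$. In either case, on $\mathcal C(F,s)$,

$$\text{risk}\ge\tfrac1{40}\min\{IJ\epsilon,\ FI/s,\ WI\epsilon\}. \tag{12}$$

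*Step 3: hidden stars.* Let $w_*=W$ for part (b) and $w_*=F-1$ for part (c). If $w_*>J$, then (12) or (11) already proves the claim. Assume $w_*\le J$. By (10)–(12), it suffices to show that

$$\text{risk}\ge c\min\{IJ\epsilon,\ w_*(1+\gamma_{w_*})\}. \tag{13}$$

Let $w\le w_*$ and $k$ be positive integers with $wk\le I/2$. Take $w$ disjoint groups of $L=\lfloor J/w\rfloor$ columns. Draw the following independently:

- a uniform column $j_g$ from each group $g$;
- a uniform sequence of disjoint $k$-sets of rows $X_1,\dots,X_w$;
- fair bits $b_1,\dots,b_w$.

The non-links are the cells of $X_g\times\{j_g\}$ for those $g$ with $b_g=1$.

This pattern is realizable. For part (b), label the $j_g$ by distinct $\lfloor F/2\rfloor$-sets and the other columns by $[F]$. For part (c), label $j_g$ by $\{g\}$ and the other columns by $\{F\}$. In both cases, label the rows of $X_g$ by $[F]\setminus T_{j_g}$ if $b_g=1$, and label all other rows by $[F]$.

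Fix $g$ and condition on $(j_h,X_h,b_h)$ for all $h\ne g$. Then $X_g$ is a uniform $k$-subset of at least $I/2$ rows. Let $Q_0,Q_1$ be the laws of the data given $b_g=0,1$. The likelihood ratio $dQ_1/dQ_0$ is the average over $(j_g,X_g)$ of $\epsilon^{-k}\mathbf 1\{Y=0\text{ on }X_g\times\{j_g\}\}$. With $X,X'$ independent copies of $X_g$,

$$\chi^2(Q_1\|Q_0)=\frac{\mathbb E\,\epsilon^{-|X\cap X'|}-1}{L}\le\frac{\big(1+2k/(I\epsilon)\big)^k-1}{L}. \tag{14}$$

For the inequality, write $\epsilon^{-|X\cap X'|}=\sum_{A\subseteq X}(\epsilon^{-1}-1)^{|A|}\mathbf 1\{A\subseteq X'\}$ and use $\mathbb P(A\subseteq X')\le(2k/I)^{|A|}$.

Suppose that (14) is at most one. The total variation distance between $Q_0$ and $Q_1$ is then at most $1/2$. An estimator that declares $N$ non-links in the columns of group $g$ makes $N$ errors there if $b_g=0$, and at least $(k-N)_+$ if $b_g=1$. Its expected error in that group is thus at least $k/4$. The total risk is at least $wk/4$.

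*Step 4: choosing $w$ and $k$.* Write $\gamma=\gamma_{w_*}$ and $\ell=\ell_{w_*}$, so that $\gamma\le\ell\le2J/w_*$.

If $\gamma\ge8$, take $w=w_*$ and $k=\lfloor\gamma/8\rfloor$. Then $wk\le J/4$, and

$$\Big(1+\frac{2k}{I\epsilon}\Big)^k\le\Big(e+\frac\ell{I\epsilon}\Big)^{\gamma/8}=e^{\ell/8}\le e^\ell-e-1\le L .$$

So (14) is at most one, and the risk is at least $w_*\gamma/64$.

If $\gamma<8$, put $m=\min\{w_*,IJ\epsilon\}$. When $m\ge4$, take $k=1$ and $w=\lfloor m/4\rfloor\le J/4$. Then (14) is at most $4w/(IJ\epsilon)\le1$, and the risk is at least $m/32$. When $m<4$, Lemma 4 with a single group containing all cells gives risk at least $m/(1+m)\ge m/5$.

This proves (13) in every case. ∎

### C. Proof of Theorem 3(b)

Give each singleton label to $a$ fixed rows and $a$ fixed columns, and label the other columns $\emptyset$. Give independent uniform labels to the remaining rows, of which there are at least $I/2$. All these truths lie in $\mathcal C_0(F,s)$ and have a core of multiplicity $a$.

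Either of the two edge sets determines every random bit $\mathbf 1\{f\in S_i\}$. There are at least $FI/2\ge n/2$ such bits. They are independent and govern disjoint sets of $a$ cells, and each has Bayes error $e^{-sa}/2$. The probability of recovering all of them is therefore at most

$$(1-e^{-sa}/2)^{n/2}\le\exp(-n^\eta/4).\qquad∎$$
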